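\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amssymb,amsfonts,amsmath}

\begin{document}

\title{A Short Proof of the Existence of Weak Efficient Solutions in Noncoercive Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Existence Proof in Set Optimization}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the noncoercive Weierstrass-type theorem of Fakhar, Hajisharifi and Soltani for noncontinuous set optimization problems. The asymptotic hypotheses alone force the scalarized problem to have a bounded minimizing sequence, and one compactness argument then gives a solution. The same argument yields their coercive theorem. Convexity of the feasible set and cone-boundedness of the range are not needed.
\end{abstract}

\section{Introduction}
Optimization problems with a set-valued objective occur in economics, finance and control; see \cite{KTZ}. One may look for minimal points of the union of all values, or compare the values as sets, following Kuroiwa \cite{Ku}. We deal with the second criterion. Existence results for it, with and without coercivity, were given by Hern\'andez and L\'opez \cite{HL}; see \cite{GL} for vector problems.

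Fakhar, Hajisharifi and Soltani proved two such results for noncontinuous maps: a coercive one \cite[Proposition 5.2]{S} and a noncoercive one in Banach spaces \cite[Theorem 5.2]{S}. The proof of the latter, which is the only one we know, solves a scalar problem on every ball. It then appeals to their existence theorem for noncoercive equilibrium problems \cite[Theorem 2]{FHS}.

Our aim is to prove this theorem without equilibrium problems and without solving a sequence of truncated problems. If no ball carries the infimum of the scalarized problem, then every minimizing sequence tends to infinity in norm. Used twice, this observation contradicts the asymptotic hypotheses. Section 2 fixes the notation. Sections 3 and 4 each prove one elementary lemma, whose content is known. Section 5 proves both existence theorems and compares the argument with the earlier one. No proof below relies on a cited result.

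\section{Preliminaries and notation}
The setting and the terminology are those of \cite{S}. Let $X$ be a nonempty Hausdorff topological space and $Y$ a Hausdorff topological vector space. Fix a closed convex cone $P\subsetneq Y$ and a point $q\in\mathrm{int}P$. Then $P+\mathrm{int}P\subseteq\mathrm{int}P$. Moreover $-q\notin P$, since otherwise $0\in\mathrm{int}P$ and $P=Y$. For nonempty $A,B\subseteq Y$ write
$$A\leq^l B\iff B\subseteq A+P,\qquad A<^l B\iff B\subseteq A+\mathrm{int}P.$$
Given a map $F:X\rightrightarrows Y$ with nonempty values, consider the problem
$$\mathrm{(SOP)}\qquad \min F(x)\quad\mbox{subject to}\quad x\in X.$$

\begin{definition}\cite{HL}
A point $\bar x\in X$ is a strict weakly $l$-efficient solution of (SOP) if $F(x)<^lF(\bar x)$ fails for every $x\neq\bar x$. These points form the set $l$-$SWEff(F)$.
\end{definition}

We use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. For $\lambda\in\mathbb R$ put
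\begin{align*}
Colev_{<^l}(F,\lambda q)&:=\{x\in X: F(x)\nsubseteq\lambda q+\mathrm{int}P\},\\
M_F^q&:=\sup\{t\in\mathbb R: F(X)\subseteq tq+P\}.
\end{align*}
A sequence $(x_n)$ is minimizing for $f:X\to\mathbb R$ if $f(x_n)\to\inf f$, where the value $-\infty$ is allowed.

Finally, $(E,\|\cdot\|)$ is a normed space with closed unit ball $B_E$, and $\sigma$ is a Hausdorff vector topology on $E$ coarser than the norm topology. The $\sigma$-asymptotic cone of $A\subseteq E$ is
$$A^\infty_\sigma:=\{d\in E:\exists\, t_k\to+\infty,\ \exists\,(x_k)\subseteq A,\ x_k/t_k\xrightarrow{\sigma}d\}.$$
In particular, $\emptyset^\infty_\sigma=\emptyset$.

\section{The Scalarization Function of a Set-Valued Map}
We use the Gerstewitz-type functions of \cite{GL,S} (see also \cite{HR}):
$$\psi_P^q(y):=\sup\{t\in\mathbb R:y\in tq+P\},\qquad \Psi_F(x):=\inf_{y\in F(x)}\psi_P^q(y).$$

\noindent{\bf Assumption $(A)$:} for every $x\in X$, the infimum defining $\Psi_F(x)$ is attained.

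\medskip
The next lemma translates the problem into scalar terms. Its assertions appear in \cite[Sections 3 and 4]{S}; here they are all read off from one pair of equivalences.

\begin{lemma}\label{L1}
Under assumption $(A)$, the function $\Psi_F$ is real-valued, and
\begin{itemize}
\item[(i)] $Colev_{<^l}(F,\lambda q)=\{x\in X:\Psi_F(x)\leq\lambda\}$ for all $\lambda\in\mathbb R$, and $M_F^q=\inf\Psi_F$;
\item[(ii)] $F(w)\leq^lF(x)$ implies $\Psi_F(w)\leq\Psi_F(x)$;
\item[(iii)] $F(w)<^lF(x)$ implies $\Psi_F(w)<\Psi_F(x)$. Hence every minimizer of $\Psi_F$ belongs to $l$-$SWEff(F)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $y\in Y$, the set $T=\{t\in\mathbb R:y-tq\in P\}$ is closed, and with any number it contains all smaller ones. For large $s>0$ we have $y/s+q\in P$ and $y/s-q\notin P$, that is, $-s\in T$ and $s\notin T$. So $\psi_P^q(y)$ is real and $T=(-\infty,\psi_P^q(y)]$. Also, $y-tq\in\mathrm{int}P$ if and only if $y-tq-\varepsilon q\in P$ for some $\varepsilon>0$, which means $t<\psi_P^q(y)$. Letting $y$ range over $F(x)$, where $\psi_P^q$ has a minimum by $(A)$, we get $\Psi_F(x)\in\mathbb R$ and
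\begin{equation}\label{E1}
\begin{aligned}
t\leq\Psi_F(x)&\iff F(x)\subseteq tq+P,\\
t<\Psi_F(x)&\iff F(x)\subseteq tq+\mathrm{int}P.
\end{aligned}
\end{equation}
This gives (i). For $t=\Psi_F(w)$ it gives $F(w)\subseteq tq+P$, whence $F(w)+P\subseteq tq+P$ and $F(w)+\mathrm{int}P\subseteq tq+\mathrm{int}P$. Now (ii) and (iii) follow from \eqref{E1}.
\qed
\end{proof}

\section{Regular-Global-Inf Maps and Minimizing Sequences}
The continuity hypothesis is a set-valued form of the regular-global-inf property of real functions \cite{AFH,AC}.

\begin{definition}\cite{S}
The map $F$ is $q$-srgi if, whenever $x_0\notin Colev_{<^l}(F,\lambda q)$ for some $\lambda>M_F^q$, there is $r>M_F^q$ such that some neighborhood of $x_0$ is disjoint from $Colev_{<^l}(F,rq)$.
\end{definition}

We need only the following consequence. For real functions it is well known; see \cite{AFH} and \cite[Proposition 2.4]{WGN}.

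\begin{lemma}\label{L2}
If $F$ is $q$-srgi and satisfies assumption $(A)$, then every cluster point $\bar x$ of a minimizing sequence for $\Psi_F$ minimizes $\Psi_F$.
\end{lemma}
\begin{proof}
Otherwise, choose $\lambda$ with $M_F^q<\lambda<\Psi_F(\bar x)$. By Lemma \ref{L1}(i) and the definition, there are $r>\inf\Psi_F$ and a neighborhood $U$ of $\bar x$ on which $\Psi_F>r$. A minimizing sequence has only finitely many terms in $U$, so it cannot cluster at $\bar x$.
\qed
\end{proof}

\section{Existence of Strict Weakly $l$-Efficient Solutions of (SOP)}
We begin with the coercive case. The following is \cite[Proposition 5.2]{S} without the hypothesis that $F(X)$ be $P$-bounded.

\begin{proposition}\label{P1}
Let $F$ be $q$-srgi and satisfy assumption $(A)$. If $Colev_{<^l}(F,\lambda q)$ is relatively compact for some $\lambda>M_F^q$, then $l$-$SWEff(F)\neq\emptyset$.
\end{proposition}
\begin{proof}
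By Lemma \ref{L1}(i), a minimizing sequence for $\Psi_F$ eventually lies in this colevel set, so it has a cluster point. Apply Lemmas \ref{L2} and \ref{L1}(iii).
\qed
\end{proof}

For the noncoercive case, the feasible set is a nonempty set $K\subseteq E$ with the topology induced by $\sigma$. Put $K_n:=K\cap nB_E$. The index $n$ runs over the natural numbers for which $K_n\neq\emptyset$. This convention is tacit in \cite{S}, where a minimizer is chosen in every $K_n$; see also Example \ref{Ex}.

\begin{definition}\cite{S}
The $qx$-$\sigma$-asymptotic function of $F:K\rightrightarrows Y$ is
$$F_\sigma^{G,\infty}(u):=\inf\{\lambda\in\mathbb R:u\in(Colev_{<^l}(F,\lambda q))^\infty_\sigma\},\qquad u\in K^\infty_\sigma.$$
\end{definition}

Its scalar prototype is due to Hadjisavvas, Lara and Mart\'inez-Legaz \cite{HLM}. We can now prove the main theorem.

\begin{theorem}\label{T}
Let $K$ be $\sigma$-closed and let $B_E$ be sequentially $\sigma$-compact. Let $F:K\rightrightarrows Y$ satisfy assumption $(A)$, and let the restriction $F|_{K_n}$ be $q$-srgi with respect to $\sigma$ for infinitely many $n$. Assume that
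\begin{equation}\label{E2}
F_\sigma^{G,\infty}(u)>F_\sigma^{G,\infty}(0)\qquad\mbox{for all }u\in K^\infty_\sigma\setminus\{0\},
\end{equation}
and that the following condition holds.
\begin{itemize}
\item[$(K_q)$] Whenever $\lambda_n\downarrow M_F^q$, $x_n\in Colev_{<^l}(F,\lambda_nq)\cap K_n$ for all $n$, and $\|x_n\|\to+\infty$, there are a subsequence $(x_{n_k})$, a sequence $(w_k)\subseteq K$ and $d\in K^\infty_\sigma\setminus\{0\}$ such that $F(w_k)\leq^lF(x_{n_k})$ for large $k$ and $w_k/\|w_k\|\xrightarrow{\sigma}d$.
\end{itemize}
Then $\Psi_F$ attains its minimum on $K$, and $l$-$SWEff(F)\neq\emptyset$.
\end{theorem}
\begin{proof}
We use Lemma \ref{L1}(i) throughout. Put $M:=M_F^q=\inf_K\Psi_F$ and $m_n:=\inf_{K_n}\Psi_F$. The sequence $(m_n)$ is nonincreasing and tends to $M$.

Suppose that $m_n>M$ for all $n$. The values along a minimizing sequence eventually fall below any given $m_n$, so its terms eventually lie outside $K_n$. Thus
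\begin{equation}\label{E3}
\mbox{every minimizing sequence for $\Psi_F$ tends to infinity in norm.}
\end{equation}
Each $m_n$ is finite, so we may put $\lambda_n:=m_n+2^{-n}$ and choose $x_n\in K_n$ with $\Psi_F(x_n)\leq\lambda_n$. Then $\lambda_n\downarrow M$, and $\|x_n\|\to+\infty$ by \eqref{E3}. Take $(w_k)$ and $d$ from $(K_q)$. By Lemma \ref{L1}(ii), $(w_k)$ is minimizing too, so $t_k:=\|w_k\|\to+\infty$, again by \eqref{E3}. For each $\lambda>M$, a tail of $(w_k)$ lies in $Colev_{<^l}(F,\lambda q)$, and so $d$, the $\sigma$-limit of $w_k/t_k$, lies in the asymptotic cone of this set. For $\lambda<M$, the set and its cone are empty. Hence
$$F_\sigma^{G,\infty}(d)\leq M\leq F_\sigma^{G,\infty}(0),$$
contrary to \eqref{E2}.

Therefore $m_N=M$ for all large $N$. Fix such an $N$ for which $F|_{K_N}$ is $q$-srgi, and take a minimizing sequence in $K_N$. Since $NB_E$ is sequentially $\sigma$-compact and $K$ is $\sigma$-closed, a subsequence $\sigma$-converges to some $\bar x\in K_N$. Lemma \ref{L2}, applied to $F|_{K_N}$, gives $\Psi_F(\bar x)=m_N=M$. By Lemma \ref{L1}(iii), $\bar x\in l$-$SWEff(F)$.
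\qed
\end{proof}

\begin{remark}
Theorem \ref{T} contains \cite[Theorem 5.2]{S}. Condition $(K_q^{set})$ of that theorem is $(K_q)$ with the extra requirement that $\|w_k\|\leq\|x_{n_k}\|$ for large $k$. That theorem also assumes that $E$ is complete, $K$ is convex, $B_E$ is $\sigma$-closed, the range of $F$ is $P$-bounded, and every restriction $F|_{K_n}$ is $q$-srgi. Here $P$-boundedness is a consequence: $M$ is attained, hence finite, and $F(K)\subseteq Mq+P$ by \eqref{E1}.
\end{remark}

\begin{remark}
The proof in \cite{S} consists of the following steps.
\begin{itemize}
\item[(a)] Condition $(K_q^{set})$ is converted into a condition on exact minimizers of $\Psi_F$ over the sets $K_n$.
\item[(b)] All these sets of minimizers are shown to be nonempty and $\sigma$-closed.
\item[(c)] As in \cite[Theorem 3]{FHS}, the hypotheses are transferred to the bifunction $\Psi_F(y)-\Psi_F(x)$. This uses a sequential formula for the asymptotic function \cite[Proposition 2]{FHS}.
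\item[(d)] The equilibrium theorem \cite[Theorem 2]{FHS} is applied. Its proof has three cases, according to whether $(x_n)$ and $(w_k)$ have bounded subsequences.
\end{itemize}
The proof above works with approximate minimizers, to which $(K_q)$ applies as it stands, and with the definition of $F_\sigma^{G,\infty}$ itself. So (a) and (c) disappear. Statement \eqref{E3} excludes both bounded cases of (d), and with them the need for closed solution sets. Of (b), only one passage to the limit in one ball remains.

The idea we keep from the third case of (d) is to normalize a divergent sequence and obtain a forbidden direction. This is the classical recession argument; see \cite{Au,BBGT}.
\end{remark}

The following example shows that $(K_q)$ cannot be omitted, and explains the convention on the index $n$.

\begin{example}\label{Ex}
Let $E=\ell^2$ with $\sigma$ the weak topology, and let $Y=\mathbb R$, $P=[0,+\infty)$ and $q=1$. Put
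$$K=\{x=(x^i)\in\ell^2:x^1=2,\ |x^i|\leq1\mbox{ for }i\geq2\},$$
$$F(x)=\{f(x)\},\qquad f(x)=\sum_{i\geq2}2^{-i}(1-x^i).$$
The set $K$ is convex and weakly closed. Each coordinate is bounded on $K$, so $K^\infty_\sigma=\{0\}$ and \eqref{E2} holds trivially. The function $\Psi_F=f$ is weakly continuous, so all restrictions of $F$ are $q$-srgi. However, $f>0$ on $K$ and $\inf_Kf=0$, so $l$-$SWEff(F)=\emptyset$. Thus every hypothesis of Theorem \ref{T} except $(K_q)$ holds, and the conclusion fails.

Here $K_1=\emptyset$. If indices with $K_n=\emptyset$ were admitted, both $(K_q)$ and $(K_q^{set})$ would hold vacuously in this example. Such indices must therefore be excluded, in \cite{S} as well as here.
\end{example}

\section{Conclusions}
Both existence theorems of \cite{S} follow from the fact that a cluster point of a minimizing sequence for $\Psi_F$ is a solution. Coercivity supplies such a point at once. In the noncoercive case, conditions \eqref{E2} and $(K_q)$ place a minimizing sequence in a ball, with no use of continuity, compactness or convexity. Continuity and compactness are then needed on a single ball.

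\end{document}
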